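# How Much Hint Is Enough: Sharp Thresholds for Generative Adversarial Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Imputation Nets (GAIN) give their discriminator a *hint* about which entries were observed. With a suitable hint, the exact optimum of the game is known to be correct. We ask how much of the mask a hint may withhold if every *nearly* optimal generator is to be nearly correct, whatever the data distribution. For $d$ features missing independently at a fixed rate, we answer this over all hint mechanisms and find two thresholds. The objective can certify the conditional distributions of individual missing entries while withholding $w$ bits if and only if $w=o(\sqrt d)$. It can certify their mean squared error if and only if $w=o(\sqrt d\log d)$. Each threshold is attained by a hint already in use, provided that its hint rate is $1-o(d^{-1/2})$. At any fixed hint rate below one, imputing coin flips can be exponentially close to optimal on data whose missing entries are recoverable with overwhelming probability.

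## 1. Introduction

GAIN (Yoon et al., 2018) trains an imputer against a discriminator that tries to recover the missingness mask from the completed vector. Yoon et al. show that the optimum can be wrong unless the discriminator is told "enough" about the mask. They also show that revealing all but one of its $d$ bits is enough.

Implementations reveal much less. They disclose each bit with a fixed probability, called the *hint rate*. The default in the HyperImpute library (Jarrett et al., 2022) is 0.9, while Wang et al. (2021) arrive at 0.3 and 0.13 by tuning. Fang & Bao (2022) find that hints help, and Kachuee et al. (2019) see no noticeable benefit.

Existing theory does not settle the choice. Deng et al. (2020) and Fang & Bao (2022) extend the identification theorem to certain data-dependent masks; Näf et al. (2024) compare their assumptions. Liu et al. (2024) and Yu et al. (2025) relate GAIN to minimizing the mutual information between the completed data and the mask. These works do not bound the error of a nearly optimal GAIN generator. Exact optimality is a poor guide here, because the identification proofs pass through the fully observed pattern, which is exponentially rare in $d$.

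In this paper we determine how much a hint may withhold when the game is solved to inverse-polynomial precision. We prove error bounds that hold for every data distribution, and matching counterexamples that apply to every hint mechanism. To our knowledge, neither kind of result was previously available for GAIN.

The proofs borrow several ideas. Lemma 3 is the second-moment argument of the leftover hash lemma (Impagliazzo et al., 1989). Proposition 5 adapts coset coding for the wiretap channel (Wyner, 1975), and Proposition 4 uses additive secret sharing (Benaloh & Leichter, 1988). Lemma 1 is a relative of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

## 2. Problem Formulation

Let $X\in[0,1]^d$ have an arbitrary law $P$. Fix $r\in(0,1)$. The mask $M$ has independent Bernoulli($r$) components and is independent of $X$. The default experiments of Yoon et al. (2018) use this model with $r=0.8$.

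We identify a mask with its set of observed indices, so the observation is $\tilde X=(M,X_M)$. Information is measured in nats unless bits are specified. A sequence is *negligible* if it is $o(d^{-a})$ for every $a>0$.

### 2.1 Imputation

A generator $G$ is a Markov kernel that maps $\tilde X$ to a completion $\hat X\in[0,1]^d$ with $\hat X_M=X_M$. The ideal generator $G^*$ samples from the conditional law of $X$ given $\tilde X$.

We compare $G$ with $G^*$ in two ways. The *sampling error* is

$$
\mathcal E_{\rm samp}(G)=\frac1d\sum_{i=1}^d \mathbb E\Big[W_1\big(\mathrm{Law}(\hat X_i\mid\tilde X),\ \mathrm{Law}(X_i\mid\tilde X)\big)\,\Big|\,M_i=0\Big],
$$

where $W_1$ is the Wasserstein distance. It measures whether repeated imputations of an entry have the right distribution. The *risk error* is

$$
\mathcal E_{\rm risk}(G)=|R(G)-R(G^*)|,\qquad R(G)=\frac1d\sum_{i=1}^d\mathbb E\big[(\hat X_i-X_i)^2\mid M_i=0\big].
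$$

Here $\sqrt{R(G)}$ is the population RMSE. The squared loss is 2-Lipschitz on $[0,1]$, so $\mathcal E_{\rm risk}\le2\mathcal E_{\rm samp}$.

## 3. The Imputation Game

### 3.1 Hint

A hint is any random variable $H$ generated from $M$ using independent randomness. Three examples will be important.

- The **leave-one-out hint** of Yoon et al. is $H=B\odot M+\frac12(\mathbf 1-B)$, where $B\in\{0,1\}^d$ has a single zero in a uniformly random position.
- The **two-sided hint** uses the same formula, with independent $B_j$ satisfying $\Pr(B_j=0)=\gamma$.
- The **one-sided hint**, used in the code released with GAIN, is $H=B\odot M$ with the same independent $B_j$.

The last two have hint rate $1-\gamma$. We write $k=\gamma d$ and assume $1\le k\le d$.

For any hint, let $p(m\mid H)=\Pr(M=m\mid H)$, and define the nondecreasing function

$$
\eta(w)=\Pr\big(p(M\mid H)>2^{-w}\big).
$$

A sequence of hints, one for each $d$, **withholds $w_d$ bits** if $\eta(w_d)$ is negligible.

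### 3.2 Objective

The discriminator $D$ is any measurable function with values in $[0,1]^d$. The generator minimizes

$$
C(G)=\sup_D\ \sum_{i=1}^d\mathbb E\big[M_i\log D_i(\hat X,H)+(1-M_i)\log(1-D_i(\hat X,H))\big].
$$

The best response is $D_i=\Pr(M_i=1\mid\hat X,H)$. Under $G^*$, the completion is independent of $(M,H)$. Hence $G^*$ is a minimizer, and the excess loss of $G$ is

$$
\Delta(G)=C(G)-C(G^*)=\sum_{i=1}^d I(M_i;\hat X\mid H).
$$

A sequence of hints **certifies** an error $\mathcal E$ if, for some $a>0$,

$$
\sup\{\mathcal E(G):\ P,\ G\text{ such that }\Delta(G)\le d^{-a}\}\longrightarrow0 .
$$

Our errors treat one entry at a time because no hint can certify the full joint law in total variation. For example, let $P$ be uniform on binary vectors of even parity, and impute coin flips. Then $\hat X$ is uniform given every incomplete mask, so it has the wrong parity almost half the time. Yet Lemma 2 below gives $\Delta\le3d\,r^{d/2}$ for every hint.

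## 4. Theoretical Analysis

Our main result is the following. The Supplementary Materials at the end contain every proof.

**Theorem 1.** *Fix $r\in(0,1)$ and a sequence $w_d\ge0$.*

*(a) Some sequence of hints withholds $w_d$ bits and certifies $\mathcal E_{\rm samp}$ if and only if $w_d=o(\sqrt d)$.*

*(b) Some sequence of hints withholds $w_d$ bits and certifies $\mathcal E_{\rm risk}$ if and only if $w_d=o(\sqrt d\log d)$.*

The scale $\sqrt d$ comes from the fluctuations of $|M|$. Removing $o(\sqrt d)$ random observations barely changes the law of the mask, so it barely changes how predictable a missing entry is. This gives the first guarantee.

**Proposition 1.** *For every $P$ and $G$, the one-sided and two-sided hints both satisfy*

$$
\mathcal E_{\rm risk}(G)\le\Big(\frac{\Delta(G)}{2r(1-r)k}\Big)^{1/2}+\Big(\frac{r}{2(1-r)}\Big)^{1/4}\Big(\frac{k}{\sqrt d}\Big)^{1/2}.
$$

*The leave-one-out hint satisfies $\mathcal E_{\rm samp}(G)\le\big(\Delta(G)/(2r(1-r))\big)^{1/2}$.*

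Controlling the sampling error is harder. A generator could use the withheld part of the mask in place of noise. It would then look random to the discriminator while always returning the same imputation for a given record. The next result excludes this below $\sqrt d$.

**Proposition 2.** *For the two-sided hint with $1\le k\le\sqrt d/2$, and every $P$ and $G$,*

$$
\mathcal E_{\rm samp}(G)\le C_r\Big[\Big(\frac{d\,\Delta(G)}k\Big)^{1/4}+\Big(\frac k{\sqrt d}\Big)^{1/4}\Big],
$$

*where $C_r$ depends only on $r$.*

For the converses, put $n_0=\lfloor rd\rfloor$ and

$$
\mathcal W_\ell=\{m\subseteq[d]:\ n_0-\ell\le|m|\le n_0+\ell\},\qquad \theta_\ell=\Pr(M\in\mathcal W_\ell\mid M_1=0).
$$

By the central limit theorem, $\theta_\ell$ stays bounded away from zero when $\ell\ge c\sqrt d$ for a fixed $c>0$. It tends to one when $\ell/\sqrt d\to\infty$. On this window of masks, a generator can indeed replace its noise by the withheld bits.

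**Proposition 3.** *For each integer $\ell\ge2$ there is a law $P$ on $\{0,1\}^d$ such that, for every hint, some generator satisfies*

$$
\mathcal E_{\rm samp}(G)\ge\tfrac12(1-2^{1-\ell})\,\theta_\ell,\qquad \Delta(G)\le3d\big(\eta(4\ell)+2^{-\ell/2}\big)^{1/2}.
$$

With a further factor of $\log d$ withheld bits, a generator can also get wrong what the observed entries determine. Here a single example defeats all such hints at once.

**Proposition 4.** *Let $1\le\ell<n_0$ be an integer, let $w\ge16\,\ell\log_2(d+1)$, and put $\zeta=2^{-w/4}$. There are a finitely supported law $P$ and a generator $G$ such that*

$$
R(G)-R(G^*)\ge\theta_\ell\Big(\frac12-3\zeta-\frac8d\Big),
$$

*while $\Delta(G)\le3d\,(\eta(w)+3\zeta)^{1/2}$ for every hint.*

In this example, a mask in the window almost always reveals a vector of labels. A sparse random family of *decoy* masks reveals false labels instead. The generator completes each record as though its actual mask were a decoy. There are so many candidate masks, given the hint, that one extra decoy cannot be noticed.

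## 5. Choosing the Hint Rate

The two-sided hint withholds order $k$ bits. For $k\le\sqrt d$, the one-sided hint withholds order $k\log d$ bits, because it also conceals *where* the undisclosed observations are. The two hints therefore reach their respective thresholds at the same hint rate.

**Corollary 1.** *The two-sided hint certifies $\mathcal E_{\rm samp}$ if and only if $\gamma=o(d^{-1/2})$. The one-sided hint certifies $\mathcal E_{\rm risk}$ if and only if $\gamma=o(d^{-1/2})$.*

At a fixed hint rate, failure needs only binary data and a generator that ignores the observed values.

**Proposition 5.** *Fix $\gamma\in(0,1]$ and either of these two hints. Let $G$ impute independent fair bits. There is $c>0$ such that, for all large $d$, some law on $\{0,1\}^d$ satisfies*

$$
R(G^*)\le e^{-cd},\qquad R(G)=\tfrac12,\qquad \Delta(G)\le e^{-cd}.
$$

GAIN's reconstruction penalty does not exclude these generators, since they can copy the observed entries exactly. A simple change to the hint does exclude them. Use the leave-one-out hint with probability $\pi$ and any other hint otherwise, and tell the discriminator which was used. The excess loss is linear in this mixture, so Proposition 1 gives

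$$
\mathcal E_{\rm samp}(G)\le\big(\Delta(G)/(2\pi r(1-r))\big)^{1/2}.
$$

This is also why we measure withheld information outside a negligible event, rather than on average.

## 6. Conclusion

To certify imputations for all data distributions, a hint may withhold $o(\sqrt d)$ bits when conditional distributions matter, and $o(\sqrt d\log d)$ bits when only mean squared error matters. Neither amount can be improved.

These results concern the population objective with independent masks. They do not assert that gradient training finds the bad generators. The law in Proposition 4 has a very large support, and we leave open whether the same risk threshold holds for binary data.

# Supplementary Materials

Implicit constants depend only on $r$, and also on $\gamma$ in the proof of Proposition 5. A *$p$-random subset* contains each index independently with probability $p$. We write TV for total variation distance.

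## A. Three Lemmas

For a measurable $\psi:[0,1]\to[0,1]$ and a set $T\not\ni i$, fix a $[0,1]$-valued version

$$
f_i^T(x)=\mathbb E[\psi(X_i)\mid X_T=x_T].
$$

We omit the argument when it is $X$. Put $\kappa(p)=|p-r|\sqrt{d/(2r(1-r))}$.

**Lemma 1.** *On at most $d$ indices, the laws of a $p$-random and an $r$-random subset are within TV distance $\kappa(p)$. Moreover, let $T\subseteq T'\subseteq T''$ be random subsets of $[d]\setminus\{i\}$, jointly independent of $X$. If $T$ is $p$-random and $T''$ is $p''$-random, then*

$$
\mathbb E|f_i^{T'}-f_i^T|\le\tfrac12\sqrt{\kappa(p)+\kappa(p'')}.
$$

*Proof.* The first claim follows from Pinsker's inequality and $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(r))\le(p-r)^2/(r(1-r))$.

For a fixed set $t$, let $v(t)=\mathrm{Var}(f_i^t)\in[0,\frac14]$. For $t\subseteq t'$, orthogonality of conditional expectations gives $\mathbb E(f_i^{t'}-f_i^t)^2=v(t')-v(t)$. In particular $v$ is monotone, and

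$$
\mathbb E(f_i^{T'}-f_i^T)^2\le\mathbb Ev(T'')-\mathbb Ev(T)\le\tfrac14\big(\kappa(p)+\kappa(p'')\big).
$$

Now apply Cauchy–Schwarz. ∎

**Lemma 2.** *For any law $Q$, put $t_i=\mathrm{TV}\big(\mathrm{Law}(\hat X,H,M_i),\ Q\otimes\mathrm{Law}(H,M_i)\big)$. Then $\Delta(G)\le3\sum_i\sqrt{t_i}$.*

*Proof.* Let $a=\Pr(M_i=1\mid H)$ and $b=\Pr(M_i=1\mid\hat X,H)$. The function $(M_i-a)\,\mathrm{sign}(b-a)$ is bounded by one in absolute value. Its mean is $\mathbb E|b-a|$ under the first law and zero under the second. Thus $\mathbb E|b-a|\le2t_i$.

The binary entropy $h$ satisfies $|h(a)-h(b)|\le h(|a-b|)\le2\sqrt{|a-b|}$. Hence

$$
I(M_i;\hat X\mid H)=\mathbb E[h(a)-h(b)]\le2\sqrt{2t_i}\le3\sqrt{t_i}.\qquad∎
$$

**Lemma 3.** *Let $(\Lambda,H,b)$ be random, with $\Lambda$ finite-valued and $b$ a bit. Let $\rho_\lambda$ be probability densities with respect to a law $\mu$. Suppose that, under $\mu$, they are pairwise uncorrelated and have variance at most $L$. Given $(\Lambda,H,b)$, draw $\omega$ from $\rho_\Lambda\,d\mu$. Then, for every $w$,*

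$$
\mathrm{TV}\big(\mathrm{Law}(\omega,H,b),\ \mu\otimes\mathrm{Law}(H,b)\big)\le\Pr\big(p(\Lambda\mid H)>2^{-w}\big)+\sqrt{L2^{-w}},
$$

*where $p(\lambda\mid H)=\Pr(\Lambda=\lambda\mid H)$.*

*Proof.* The distance equals

$$
\frac12\,\mathbb E_H\sum_{j=0}^1\mathbb E_\mu\Big|\sum_\lambda\Pr(\Lambda=\lambda,\,b=j\mid H)\,(\rho_\lambda-1)\Big|.
$$

Since $\mathbb E_\mu|\rho_\lambda-1|\le2$, the terms with $p(\lambda\mid H)>2^{-w}$ contribute at most the stated probability. For each $j$, the sum of the remaining terms has second moment at most

$$
L\sum_{\lambda:\,p(\lambda\mid H)\le2^{-w}}p(\lambda\mid H)^2\le L2^{-w}.
$$

Cauchy–Schwarz completes the proof. ∎

## B. Guarantees

For all three hints, let $A=\{j:H_j=1\}$. Then $A\subseteq M$, so $\hat X_A=X_A$.

### Proof of Proposition 1

Let $\tau_i$ be the TV distance between the laws of $(A,X_A,\hat X_i)$ and $(A,X_A,X_i)$, both conditional on $M_i=0$.

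Let $O_i$ be the event that the hint leaves $M_i$ undecided. This is $\{H_i=0\}$ for the one-sided hint and $\{H_i=\frac12\}$ otherwise. Put $z=\Pr(O_i)$ and $\beta=\Pr(M_i=1\mid O_i)$.

For the one-sided hint, $z=1-r+r\gamma$ and $\beta=r\gamma/z$. For the other two, $z=\gamma$ and $\beta=r$, where we set $\gamma=1/d$ and $k=1$ for leave-one-out. In every case $z\beta(1-\beta)\ge\gamma r(1-r)$.

Given $O_i$, the bit $M_i$ is independent of $H$, so

$$
I(M_i;\hat X\mid H)=z\,I(M_i;\hat X,H\mid O_i)\ge z\,I(M_i;A,\hat X_A,\hat X_i\mid O_i).
$$

Given $O_i$, the laws of this triple under $M_i=0$ and $M_i=1$ are exactly the two laws defining $\tau_i$. Their distances from their mixture are $\beta\tau_i$ and $(1-\beta)\tau_i$. By Pinsker's inequality, the last mutual information is at least $2\beta(1-\beta)\tau_i^2$. Summing over $i$ and applying Cauchy–Schwarz gives

$$
\frac1d\sum_i\tau_i\le\Big(\frac{\Delta}{2r(1-r)k}\Big)^{1/2}.\tag{1}
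$$

For the leave-one-out hint, the laws defining $\tau_i$ are taken conditional on $O_i$ as well, so that $A=M$ when $M_i=0$. Then $\tau_i$ is the expected TV distance between the conditional laws of $\hat X_i$ and $X_i$ given $\tilde X$. Since $W_1\le\mathrm{TV}$ on $[0,1]$, the last claim of the proposition follows from (1).

For the other two hints, take $\psi(x)=x$ and condition on $M_i=0$. The variables $\hat X_i$ and $X_i$ are independent given $\tilde X$. The $i$-th term of $R(G)-R(G^*)$ is therefore

$$
\begin{aligned}
&\mathbb E(\hat X_i-f_i^M)^2-\mathbb E(X_i-f_i^M)^2\\
&\quad=\big[\mathbb E(\hat X_i-f_i^A)^2-\mathbb E(X_i-f_i^A)^2\big]-2\,\mathbb E\big[(f_i^M-f_i^A)(\hat X_i-X_i)\big].
\end{aligned}
$$

The first bracket has absolute value at most $\tau_i$. The set $A$ is $r(1-\gamma)$-random, so Lemma 1 bounds the absolute value of the remaining term by $\sqrt{\kappa(r(1-\gamma))}$. Finally, $\kappa(r(1-\gamma))=(k/\sqrt d)\sqrt{r/(2(1-r))}$. Average over $i$ and use (1). ∎

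### Proof of Proposition 2

Put $u=k/\sqrt d$ and $\alpha=\sqrt{u/d}$, so that $\gamma\le\frac12$ and $\gamma\le\alpha\le1$. Let $J=\{j:H_j=\frac12\}$. Using fresh randomness, draw an $\alpha$-random subset $U$ of $\{j:H_j=0\}$, and put $S=A\cup J\cup U$. With $n=\mathbb E|U|=d\alpha(1-r)(1-\gamma)$, we have

$$
\mathbb E|J|=k,\qquad k/n=O(\sqrt u),\qquad \mathbb E|U|^2\le n^2+n=O(n^2).
$$

Both $A$ and $S$ are $p$-random sets, with values of $p$ within $2\alpha$ of $r$. In both cases $\kappa(p)=O(\sqrt u)$.

**Step 1: the completion is nearly independent of the hint.** The coordinates of $H$ are independent, so the chain rule gives

$$
I(H;\hat X)=\sum_iI(H_i;\hat X,H_{<i})\le\sum_iI(H_i;\hat X,H_{-i})=\sum_iI(H_i;\hat X\mid H_{-i}).
$$

The bit $B_i$ is independent of $(M_i,\hat X,H_{-i})$. Therefore

$$
I(H_i;\hat X\mid H_{-i})=(1-\gamma)\,I(M_i;\hat X\mid H_{-i}),\qquad I(M_i;\hat X\mid H)=\gamma\,I(M_i;\hat X\mid H_{-i}).
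$$

It follows that $I(H;\hat X)\le\Delta/\gamma$.

Let $X'$ have the law of $\hat X$ and be independent of $(H,U)$. By Pinsker's inequality, the laws of $(H,U,\hat X)$ and $(H,U,X')$ are within TV distance $\varepsilon=\sqrt{\Delta/(2\gamma)}$.

**Step 2: the completion looks real on $S$.** For a fixed set $T$, let $\delta(T)$ be the TV distance between the laws of $X_T$ and $X'_T$. Since $\hat X_A=X_A$, Step 1 gives $\mathbb E\delta(A)\le\varepsilon$. Lemma 1 then gives $\mathbb E\delta(S)\le\varepsilon+O(\sqrt u)$. Using Step 1 again,

$$
\mathrm{TV}\big(\mathrm{Law}(H,U,\hat X_S),\ \mathrm{Law}(H,U,X_S)\big)\le2\varepsilon+O(\sqrt u).\tag{2}
$$

**Step 3: a test that tries every possible mask.** Fix $\psi$. For $i\notin m$, let $g_i^m(x)$ be the mean of $\psi(\hat X_i)$ when the generator receives $(m,x_m)$. Let $s_i^m(x)\in\{-1,1\}$ be the sign of $g_i^m(x)-f_i^m(x)$, with ties assigned $+1$. It depends only on $x_m$. Our aim is to bound

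$$
e=\frac1d\sum_i\mathbb E\big[|g_i^M-f_i^M|\ \big|\ M_i=0\big].
$$

Define

$$
\Psi(x)=\max_{A\subseteq m\subseteq A\cup J}\ \sum_{i\in U}s_i^m(x)\big(\psi(x_i)-f_i^A(x)\big).
$$

This is a function of $(H,U,x_S)$, and $|\Psi|\le|U|$.

Let $\delta'\in[0,1]$ be the conditional TV distance between the two laws in (2), given $(H,U)$. Its mean is the left side of (2). By Cauchy–Schwarz,

$$
|\mathbb E\Psi(\hat X)-\mathbb E\Psi(X)|\le2\,\mathbb E\big[|U|\,\delta'\big]=O\big(n(\sqrt\varepsilon+u^{1/4})\big).\tag{3}
$$

**Step 4: sampling error makes the test large.** Each index belongs to $U$ with probability $n/d$. Conditioning on $i\in U$ forces $M_i=0$ and does not affect the mask, hint or membership in $U$ of any other index. Choose $m=M$ in the maximum. Since $\hat X_M=X_M$,

$$
\mathbb E\Psi(\hat X)\ge\frac nd\sum_i\mathbb E\big[s_i^M(g_i^M-f_i^A)\ \big|\ i\in U\big]\ge n\big(e-O(u^{1/4})\big).\tag{4}
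$$

The last inequality uses Lemma 1 to replace $f_i^A$ by $f_i^M$.

**Step 5: the test is small on real data.** For $i\in U$, put $S_i=A\cup J\cup\{j\in U:j<i\}$. Then

$$
\Psi(X)\le\max_{A\subseteq m\subseteq A\cup J}\ \sum_{i\in U}s_i^m\big(\psi(X_i)-f_i^{S_i}\big)+\sum_{i\in U}|f_i^{S_i}-f_i^A|.
$$

Given $i\in U$, Lemma 1 applies to $A\subseteq S_i\subseteq S\setminus\{i\}$. The second sum therefore has mean $O(nu^{1/4})$.

For the first term, condition on $(H,U)$, which is independent of $X$. Reveal $X_{A\cup J}$, which fixes all the signs. Then reveal the coordinates in $U$ in increasing order. For each $m$, the sum is a martingale whose increments lie in predictable intervals of length one. By Hoeffding's lemma, its moment generating function at $t$ is at most $\exp(t^2|U|/8)$.

The expected maximum over the $2^{|J|}$ masks is thus at most $\sqrt{|U||J|(\log2)/2}$. Averaging over $(H,U)$ gives

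$$
\mathbb E\Psi(X)\le\sqrt{nk}+O(nu^{1/4})=O(nu^{1/4}).\tag{5}
$$

Together, (3)–(5) give $e=O(\sqrt\varepsilon+u^{1/4})$, uniformly in $\psi$. Take $\psi(x)=\mathbf 1\{x\le t\}$ and integrate over $t\in[0,1]$. Since $W_1$ is the $L^1$ distance between distribution functions, the result follows. ∎

## C. Counterexamples

We use the following fact twice. A collection of $j$ independent uniform vectors in $\mathbb F_2^K$ is linearly dependent with probability at most $\sum_{t<j}2^{t-K}<2^{j-K}$.

### Proof of Proposition 3

**The data.** Put $K=n_0+2\ell$, and let $\Gamma$ be a uniform $d\times K$ binary matrix. For $m\in\mathcal W_\ell$ and $i\notin m$, the rows indexed by $m\cup\{i\}$ are independent with probability at least $1-2^{1-\ell}$. We can therefore fix $\Gamma$ such that

$$
\frac1d\sum_i\Pr\big(M\in\mathcal W_\ell\text{ and the rows in }M\cup\{i\}\text{ are independent}\ \big|\ M_i=0\big)\ge(1-2^{1-\ell})\,\theta_\ell.\tag{6}
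$$

Let $P$ be uniform on the code $\mathcal C=\Gamma\mathbb F_2^K$.

**The generator.** Call $m$ *good* if $m\in\mathcal W_\ell$ and its rows are independent. For such a mask, every $x_m$ has the same number $N_m$ of completions in $\mathcal C$, and $N_m\le2^{K-|m|}\le2^{3\ell}$.

Draw a table $T$ by choosing one of these completions uniformly, independently for every pair $(m,x_m)$ with $m$ good. The generator $G_T$ returns $T(m,x_m)$ on good masks and follows $G^*$ otherwise.

On the event in (6), $X_i$ is a fair bit given $\tilde X$, whereas $\hat X_i$ is deterministic. Their $W_1$ distance is $\frac12$. So every table satisfies the claimed bound on $\mathcal E_{\rm samp}$.

**The loss.** Let $\mu$ be the law of $\omega=(T,x)$, where $x\sim P$ is independent of $T$. Define

$$
\rho_m(T,x)=N_m\,\mathbf 1\{T(m,x_m)=x\}
$$

for good $m$, and $\rho_m=1$ otherwise. This is the density of $(T,\hat X)$ given $M=m$.

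Conditionally on $x$, the $\rho_m$ are independent, with mean one and second moment at most $2^{3\ell}$. Apply Lemma 3 with $\Lambda=M$, $b=M_i$ and $w=4\ell$. The table has the same marginal under both laws being compared. Hence the distances $t_i(T)$ of Lemma 2, with $Q=P$, satisfy

$$
\mathbb E_T\,t_i(T)\le\eta(4\ell)+2^{-\ell/2}.
$$

Lemma 2 and Jensen's inequality give the claimed bound for $\mathbb E_T\Delta(G_T)$. Some table therefore satisfies it. ∎

### Proof of Proposition 4

Put $K=n_0-\ell$ and $q=2^{-w/2}$. Say that $T,m\in\mathcal W_\ell$ are *near* if $|T\cap m|\ge K$. Every mask in the window is near itself. Near masks differ in at most $4\ell$ positions, so at most $(d+1)^{4\ell}\le2^{w/4}$ masks are near any given one.

**The data.** Use fresh randomness at each of the following steps.

1. Draw a uniform label vector $Y\in\mathbb F_2^d$.
2. Form a family $\mathcal F$ of decoys by including each $T\in\mathcal W_\ell$ independently with probability $q$.
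3. For each decoy $T$, draw a vector $Y^T$ that equals $Y$ on $T$ and is uniform elsewhere.
4. For each $K$-element set $S$, put $V_S=Y^T$ if $T$ is the unique decoy containing $S$. Put $V_S=Y$ if there is no such decoy or more than one.
5. Independently for each $S$, draw shares $(\sigma_{S,j})_{j\in S}$ in $\mathbb F_2^d$, uniformly subject to $\sum_{j\in S}\sigma_{S,j}=V_S$.

Let $X_j$ encode the tuple $\big(Y_j,(\sigma_{S,j})_{S\ni j}\big)$ injectively. Use a number in $[0,1/d]$ if $Y_j=0$, and a number in $[1-1/d,1]$ if $Y_j=1$. This defines $P$.

Any proper subcollection of the shares of $V_S$ is uniform, whatever the value of $V_S$. Consequently, given steps 1–4, the law of $X_m$ depends only on

$$
\big(Y_m,\ (V_S)_{S\subseteq m}\big).\tag{7}
$$

**Two explanations of the same observation.** Fix $m\in\mathcal W_\ell$. Let $E_0$ be the event that no decoy is near $m$. Let $E_1$ be the event that $m$ is a decoy and no other decoy is near it. Write $P_0^m$ and $P_1^m$ for the laws of $X$ given these events. By a union bound,

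$$
\Pr(E_0^c)\le\zeta,\qquad \Pr(E_1^c\mid m\in\mathcal F)\le\zeta.\tag{8}
$$

On $E_0$, we have $V_S=Y$ for all $S\subseteq m$. On $E_1$, we have $V_S=Y^m$ for all $S\subseteq m$, and $Y^m$ agrees with $Y$ on $m$. In both cases, (7) is the same function of a uniform vector. So **$P_0^m$ and $P_1^m$ have the same marginal on $m$**.

They differ outside $m$. Under $P_0^m$, summing the shares of any fixed $K$-subset of $m$ recovers all of $Y$. Under $P_1^m$, the labels outside $m$ are uniform and independent of $Y^m$, and hence of $X_m$.

**The generator.** For $m\in\mathcal W_\ell$, sample from $P_1^m(\cdot\mid x_m)$. If $x_m$ has probability zero under $P_1^m$, or if $m\notin\mathcal W_\ell$, follow $G^*$.

**The risk.** Condition on $M=m\in\mathcal W_\ell$, and let $i\notin m$. On $E_0$, the generator outputs a fair label independent of $X$. It therefore mislabels coordinate $i$ with probability at least $(1-\zeta)/2$.

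Under $G^*$, both $X$ and $\hat X$ have law $P$, and they agree on $m$. By (8), each has the label vector decoded from this common part, except with probability $\zeta$. So $G^*$ mislabels coordinate $i$ with probability at most $2\zeta$.

The squared error differs from the indicator of a wrong label by at most $4/d$. Outside $\mathcal W_\ell$, the two generators coincide. Averaging over $m$ and $i$ gives the stated bound on $R(G)-R(G^*)$.

**The loss.** Let $\nu_m$ be the law of $\hat X$ given $M=m$. Outside the window, $\nu_m=P$.

Inside the window, (8) and the equality of marginals show that the law of $X_m$ is within $\zeta$ of the marginal of $P_1^m$. Applying the generator to both gives $\mathrm{TV}(\nu_m,P_1^m)\le\zeta$. Using (8) once more,

$$
\mathrm{TV}\big(\nu_m,\ \mathrm{Law}(X\mid m\in\mathcal F)\big)\le2\zeta.\tag{9}
$$

Let $\mu$ be the law of $(\mathcal F,X)$. Put $\rho_m=\mathbf 1\{m\in\mathcal F\}/q$ inside the window and $\rho_m=1$ outside it. Under $\mu$, these densities are independent and have variance at most $1/q$. By (9), the $X$-marginal of $\rho_m\,d\mu$ is within $2\zeta$ of $\nu_m$.

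Apply Lemma 3 with $\Lambda=M$ and $b=M_i$, and then discard $\mathcal F$. With $Q=P$, we obtain

$$
t_i\le\eta(w)+\sqrt{2^{-w}/q}+2\zeta=\eta(w)+3\zeta.
$$

Lemma 2 completes the proof. ∎

### Proof of Proposition 5

Let $\Lambda=\hat X+X$ over $\mathbb F_2$. It is zero on $M$ and uniform elsewhere. The triples $(\Lambda_j,M_j,H_j)$ are i.i.d. and jointly independent of $X$.

Let $h_0=1-r$ be the entropy in bits of $\Lambda_1$ given $M_1$, and let $h_1$ be its entropy in bits given $H_1$. The difference $h_1-h_0$ is $I(\Lambda_1;M_1\mid H_1)$ in bits. It is positive, because with positive probability the hint leaves $M_1$ undecided.

Put $\delta=(h_1-h_0)/4$ and $s=\lceil(h_0+2\delta)d\rceil$. Let $\Pi$ be a uniform $s\times d$ binary matrix, and let $P$ be uniform on $\ker\Pi$. For every $\Pi$ we have $R(G)=\frac12$.

**Recovery.** By Hoeffding's inequality, at most $(h_0+\delta)d$ entries are missing, except with probability $e^{-\Omega(d)}$. In that case, the corresponding columns of $\Pi$ are independent except with probability $2^{-\delta d}$. When they are independent, $X_M$ determines $X$. Hence $\mathbb E_\Pi R(G^*)\le e^{-\Omega(d)}$.

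**The loss.** The variable $-\log_2p(\Lambda\mid H)$ is a sum of $d$ bounded i.i.d. terms with mean $h_1$. It is therefore at least $w=(h_0+3\delta)d$, except with probability $e^{-\Omega(d)}$.

Let $\mu$ be the law of $(\Pi,\sigma)$, where $\sigma$ is an independent uniform vector in $\mathbb F_2^s$. Put $\rho_\lambda=2^s\,\mathbf 1\{\Pi\lambda=\sigma\}$. These densities have variance at most $2^s$. They are uncorrelated, because $\Pr(\Pi\lambda=\Pi\lambda'=\sigma)=2^{-2s}$ for $\lambda\ne\lambda'$. By Lemma 3, the laws of $(\Pi,\Pi\Lambda,H,M_i)$ and $(\Pi,\sigma,H,M_i)$ are within $e^{-\Omega(d)}$.

Given $(\Pi,\Lambda,M,H)$, the completion is uniform on $\{x:\Pi x=\Pi\Lambda\}$. Let $Q_\Pi$ be the law obtained by applying the same rule to $\sigma$, returning zero if there is no solution. With $Q=Q_\Pi$, data processing gives $\mathbb E_\Pi t_i\le e^{-\Omega(d)}$.

By Lemma 2 and Jensen's inequality, $\mathbb E_\Pi[\Delta(G)+R(G^*)]\le e^{-\Omega(d)}$. Some $\Pi$ therefore satisfies both bounds. ∎

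## D. Proof of Theorem 1 and Corollary 1

**How much the two hints withhold.** For the two-sided hint, $p(M\mid H)\le\max(r,1-r)^{|J|}$, where $|J|\sim\mathrm{Bin}(d,\gamma)$. A Chernoff bound gives

$$
\eta\Big(\frac k2\log_2\frac1{\max(r,1-r)}\Big)\le e^{-k/8}.\tag{10}
$$

For the one-sided hint, $p(M\mid H)\le\beta^{|M\setminus A|}$, where $\beta=r\gamma/(1-r+r\gamma)$ and $|M\setminus A|\sim\mathrm{Bin}(d,r\gamma)$. Thus

$$
\eta\Big(\frac{rk}2\log_2\Big(1+\frac{(1-r)d}{rk}\Big)\Big)\le e^{-rk/8}.\tag{11}
$$

The argument of $\eta$ in (11) increases with $k$, and it is $\Omega(k\log d)$ for $k\le\sqrt d$.

**Sufficiency.** Suppose $k=o(\sqrt d)$, and take $a=2$ in the definition of certification. By Proposition 2, the two-sided hint certifies $\mathcal E_{\rm samp}$. By Proposition 1, the one-sided hint certifies $\mathcal E_{\rm risk}$.

For part (a) of the theorem, use the two-sided hint with $k=\max(C'w_d,\,d^{1/4})$. For part (b), use the one-sided hint with $k=\max(C'w_d/\log d,\,d^{1/4})$. In both cases $k=o(\sqrt d)$. For a large enough constant $C'$, (10) and (11) show that these hints withhold $w_d$ bits.

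**Necessity.** Suppose that, for some $c>0$, $\eta(c\sqrt d)$ is negligible along a subsequence. Apply Proposition 3 with $\ell=\lfloor c\sqrt d/4\rfloor$. Along that subsequence, $\Delta$ is negligible and $\mathcal E_{\rm samp}$ stays bounded away from zero. So the hints do not certify $\mathcal E_{\rm samp}$.

Suppose instead that $\eta(w)$ is negligible along a subsequence for $w=c\sqrt d\log d$. Apply Proposition 4 with $\ell=\lfloor w/(16\log_2(d+1))\rfloor=\Theta(\sqrt d)$. Again $\Delta$ is negligible, and now $\mathcal E_{\rm risk}$ stays bounded away from zero. So the hints do not certify $\mathcal E_{\rm risk}$.

If the hints withhold $w_d$ bits, the first hypothesis holds whenever $w_d\ne o(\sqrt d)$, and the second holds whenever $w_d\ne o(\sqrt d\log d)$. This proves Theorem 1.

If $k\ne o(\sqrt d)$, then (10) gives the first hypothesis for the two-sided hint, and (11) gives the second for the one-sided hint. Together with sufficiency, this proves Corollary 1. ∎
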